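# Predictive Hamiltonian Operator Inference from Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noncanonical Hamiltonian operator inference learns a skew-symmetric reduced operator from snapshots and a known Hamiltonian. The unregularized method is shown to be predictive for the periodic Korteweg–de Vries (KdV) equation and for a class of semilinear wave equations on tori of dimension $d\le3$. Trained on a fixed time window, the $n$-mode model converges on every bounded time interval, uniformly over balls of sufficiently smooth unseen initial data, at the order of the Kolmogorov $n$-width. The training runs must start from states with a prescribed subexponential Fourier decay and an amplitude outside a discrete set, and the snapshots must be dense and accurate enough. Under these conditions, one arbitrarily short run suffices for KdV, one run longer than the round-trip time suffices for a nonlinear string, and $O(n^{1-1/d}\log n)$ short random runs suffice with high probability for waves in dimension $d$. The time threshold is sharp for the linear string, and the number of runs is sharp up to the logarithm at the assumed data precision. Without the skew constraint, admissible data errors can destroy convergence.

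## 1. Introduction

A reduced order model (ROM) repays its training cost only when it is used for simulations that have not already been run. It must therefore be accurate after its snapshots end and from initial conditions it has never seen. This is a particular concern for nonintrusive models, whose trial space and governing operators both come from the same limited data.

Operator inference (OpInf) [17] fits reduced operators by least squares on a Proper Orthogonal Decomposition (POD) basis. Hamiltonian versions were introduced by Sharma, Wang and Kramer [20] and by Gruber and Tezaur [10]. The noncanonical method of [10], called NC-H-OpInf, takes the Hamiltonian as known and learns the Poisson operator. In the one-dimensional experiments of [10] it predicts well beyond the training window, while in three-dimensional elasticity it is erratic. Estimates for limited data and for the predictive regime are left open there. This paper supplies such estimates for several model equations and determines how much simulation they require.

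**Error analysis for Hamiltonian OpInf.** The convergence theorems of [10, 20] assume full-rank data and let the basis exhaust a fixed finite-dimensional space. Geng *et al.* [8] bound the state error by the projection, differentiation and optimization errors along the trajectory being approximated; see also [11]. Their constants involve Lipschitz constants of the learned vector field, and the residuals are not controlled on unseen trajectories. Re-projection [11, 16] recovers the intrusive ROM, but requires new evaluations of the full model at projected states.

**Learning from few trajectories.** He, Zhao and Zhong [13] estimate the numerical dimension of a single trajectory of a linear equation, and point out that this dimension limits what can be learned. Boullé *et al.* [3] study the identification of finitely many coefficients from one experiment. Wang and Townsend [23] learn linear hyperbolic solution operators from many input–output pairs. Here the equation is nonlinear and the number of unknown operator entries grows without bound, while the training window stays fixed.

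**Analytical tools.** The proofs use nonharmonic Fourier series [12, 14], the normal form and smoothing mechanism for periodic KdV [1, 6], exponential Fourier weights [7, 15], comparison with regularized data [2], and the relative energy method [5, 9]. The weighted versions needed here are proved below.

**Contributions of this manuscript.** For the constant-coefficient equations of Section 2.1 and the training data of Section 2.3, the following are established.

- NC-H-OpInf converges for unseen smooth data and later times. With accurate enough snapshots, its rate is that of the Kolmogorov width (Theorem 3.1).
- The required number of runs is sharp up to a logarithm, the training time is sharp for the linear string, and the skew constraint cannot be dropped (Theorem 3.2).
- For any reduced space and any skew reduced operator, consistency on low modes implies convergence. No bound on the operator is needed (Theorem 4.3).

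Section 2 fixes the setting and Section 3 states the results. Section 4 shows that sufficiently rich data give a convergent ROM, and Section 5 verifies this richness for each equation. Section 6 proves sharpness and Section 7 concludes. Two technical lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1. Hamiltonian systems

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with coordinate $\theta$ and normalized measure. Write $\langle k\rangle=(1+|k|^2)^{1/2}$ and $\Lambda=(1-\Delta)^{1/2}$. The $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Consider
$$
\dot x=L\nabla H(x),\qquad H(x)=\tfrac12\langle Ax,x\rangle+\int F(q),\tag{1}
$$
where $q$ is the first component of $x$, in three cases.

- **(K)** *KdV.* Here $x=q$ has mean zero on $\mathbb T$, and $L=\partial_\theta$, $A=-\partial_\theta^2$, $F=-q^3$. Gradients are taken in the mean-zero space. Put $d=1$ and $\alpha=3$.
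- **(W)** *Waves.* Here $x=(q,p)$ on $\mathbb T^d$ with $d\le3$, and $L(a,b)=(b,-a)$, $A=\operatorname{diag}(\Lambda^2,1)$. The polynomial $F$ is bounded below, is $O(q^3)$ at zero, and has degree at most four if $d=3$. Put $\alpha=1$.
- **(S)** *String.* This is (W) with $d=1$, restricted to even functions. It describes a string on $[0,\pi]$ with free ends.

Let $\mathcal X_s$ be the space with norm $\|x\|_s=|\Lambda^sA^{1/2}x|$. The energy norm is $\|\cdot\|=\|\cdot\|_0$.

The following well-posedness facts are standard; see [4] for (K) and [21] for (W). For each integer $s\ge1$ and each $\tau>0$, the solution map $\mathcal X_s\to C([0,\tau];\mathcal X_s)$ is everywhere defined, real analytic, and bounded on bounded sets.

Let $E_m$ be the space of states with wave numbers $|k|\le m$, and let $\Pi_m$ be the orthogonal projector onto it. The linearization of (1) is diagonal in the following *amplitudes* $z_j$. Each index $j$ has a wave number $k$ and a frequency $\omega_j$:
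$$
\text{(K)}\quad z_k=\hat q_k,\quad\omega_k=k^3\quad(k\neq0);\qquad\quad
\text{(W)}\quad z_{k,\pm}=\hat p_k\pm i\langle k\rangle\hat q_k,\quad\omega_{k,\pm}=\pm\langle k\rangle .
$$
For (S), only $k\ge0$ is kept. Then $\dot z_j-i\omega_jz_j$ equals $-3ik\,\widehat{(q^2)}_k$ for (K), and $-\widehat{F'(q)}_k$ otherwise.

### 2.2. Weighted norms

Fix any $\gamma\in(0,1)$ and set
$$
s_0=d+5,\qquad w(k)=\langle k\rangle^{s_0}e^{|k|^\gamma}.
$$
For a nondecreasing subadditive function $\varphi\ge0$, define
$$
[z]_\varphi=\sup_j\langle k\rangle^{s_0}e^{\varphi(|k|)}|z_j|,\qquad |z|_\varphi=\sum_je^{\varphi(|k|)}|z_j|.
$$
These norms are applied to functions through their Fourier coefficients. Subadditivity gives, for $-3\le a\le1$,
$$
|uv|_\varphi\le|u|_\varphi|v|_\varphi,\qquad
[\Lambda^a(uv)]_\varphi\le C\big([\Lambda^au]_\varphi|v|_\varphi+|u|_\varphi[\Lambda^av]_\varphi\big).\tag{2}
$$

**Lemma 2.1.** *Suppose $\varphi(r)\le\rho r$ with $0<\rho\le1$. Let $x\in C([0,\tau];\mathcal X_{s_0})$ be a possibly complex-valued solution of (1) with $\sum_j|z_j(t)|\le R$. There is $C=C(R,\tau)$ such that, if $C\rho(1+[z(0)]_\varphi)\le1$, then*
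$$
[z(t)]_\varphi\le C(1+[z(0)]_\varphi),\qquad|z(t)|_\varphi\le C,\qquad 0\le t\le\tau .
$$
*Moreover, $\sup_{j,t}w(k)|z_j(t)|$ is bounded in terms of $R$, $\tau$, $\gamma$ and $\sup_jw(k)|z_j(0)|$, with no smallness condition. For (W), both statements also hold for Fourier–Galerkin truncations, uniformly in the cutoff.*

*Proof.* See Appendix A. ∎

### 2.3. Training data

A *profile* is a sequence $\xi=(\xi_j)$ with $0<\inf|\xi_j|\le\sup|\xi_j|<\infty$ that has the conjugation symmetry of the amplitudes of a real state. For (W), a *random-phase profile* has $\xi_{k,+}$ independent and uniform on the unit circle, with $\xi_{-k,-}=\overline{\xi_{k,+}}$. A *run of amplitude* $\lambda\in\mathbb R$ is the solution on $[0,T]$ with
$$
z_j(0)=\lambda\,\xi_j/w(k).\tag{3}
$$
These states are infinitely smooth, and they need not be small.

For a basis size $n$, let $\nu$ be the largest integer with $\dim E_\nu\le n$, and put
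$$
\epsilon=e^{-\nu^\gamma}.
$$
Thus $\nu\asymp n^{1/d}$.

Each of $K$ runs is sampled at the times $t_l=lT/M$, $0\le l<M$. The snapshots of $x$, $\nabla H(x)$ and $\dot x$, divided by $\sqrt{KM}$, are the columns of operators $X,G,Y:\mathbb R^{KM}\to L^2$. Before this normalization, the snapshots may contain arbitrary errors in the state space, of the following sizes:

- at most $\epsilon^2$ in the energy norm for each state;
- at most $\epsilon^2$ in $L^2$ for each gradient;
- at most $\delta$ in $L^2$ for each time derivative.

## 3. Predictive Hamiltonian operator inference

The procedure below is the uncentered form of [10, Algorithm 2]. Its only inputs are $H$ and the data. It is not given $L$ or the Fourier basis.

> **Algorithm 1 (NC-H-OpInf).**
> 1. Let $V$ be the span of the first $n$ left singular vectors of $X$, with $L^2$-orthogonal projector $P$.
> 2. Let $\hat L=P\hat LP$ minimize the Hilbert–Schmidt norm $|PY-\hat LG|_{HS}$ subject to $\hat L^\intercal=-\hat L$.
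> 3. Given $x(0)$, solve $\dot{\tilde x}=\hat L\nabla H(\tilde x)$ in $V$, starting from the point of $V$ nearest to $x(0)$ in the energy norm.

Its worst-case prediction error is
$$
\operatorname{Err}_n=\sup_{\|x(0)\|_s\le R}\ \sup_{0\le t\le\tau}\|x(t)-\tilde x(t)\|.
$$
Throughout, $s\ge d+5$ is an integer and $R,\tau>0$ are arbitrary. In particular, $\tau$ is unrelated to $T$. The ball $\{\|x\|_s\le R\}$ has Kolmogorov $n$-width of order $n^{-s/d}$ in $\mathcal X_0$ [18]. Hence $\operatorname{Err}_n\ge cn^{-s/d}$ for every model with values in an $n$-dimensional space.

**Theorem 3.1.** *Consider one of the following settings:*

1. *(K), with any $T>0$ and one run with any fixed profile;*
2. *(S), with $T>2\pi$ and one run with any fixed profile;*
3. *(W), with any $T>0$ and $K$ runs with independent random-phase profiles.*

*For every amplitude $\lambda$ outside a locally finite subset of $\mathbb R$, there is a constant $C_0$ with the following property. Suppose $M\ge C_0\nu^\alpha$ and $\delta\le\nu^{-C_0}$, and in setting 3 suppose $K\ge C_0\nu^{d-1}\log\nu$. Then, for all $s,R,\tau$ and all $n\ge n_0$, the operator $\hat L$ is unique and*
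$$
\operatorname{Err}_n\le C\left(n^{-s/d}+|\log\delta|^{-s/\gamma}\right).\tag{4}
$$
*In setting 3 this holds with probability at least $1-n^{-2}$. The constants $C$ and $n_0$ do not depend on $n$, $K$, $M$, $\delta$ or the snapshot errors.*

*In particular, $\operatorname{Err}_n\asymp n^{-s/d}$ if $\delta\le\epsilon^{\,a}$ for some fixed $a>0$.*

The same trained model attains this rate for every admissible $s$. The next result shows that the main hypotheses are needed.

**Theorem 3.2.**

*(a) Number of runs. Consider (W) with $d\in\{2,3\}$, and any $K$ solutions on $[0,T]$ with $w(k)|z_j(0)|\le R_0$. For large $n$, there is an orthogonal skew operator $L'$ with two properties.*

- *Each of the $K$ solutions agrees on $[0,T]$ with a solution of $\dot x=L'\nabla H(x)$, to within $\epsilon^2$ in state, gradient and time derivative.*
- *For some $x(0)$ with $\|x(0)\|_s\le1$, the solutions under $L$ and $L'$ differ by at least $c(K\nu)^{-s/d}$ in the energy norm at some time $t\le1$. Here $c>0$ is independent of $K$ and $n$.*

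*Hence any method given $H$ and data of precision $\epsilon^2$ needs $K\gtrsim n^{1-1/d}$ runs to have error $O(n^{-s/d})$ for both systems.*

*(b) Training time. Consider (S) with $F=0$, $T<2\pi$, and exact data from one run with $\lambda\ne0$. There are $t_*>T$ and $c>0$ such that the continuation of this run satisfies $\operatorname{dist}(x(t_*),V)\ge c$ for all $M$ and all $n\le\operatorname{rank}X$.*

*(c) Skew symmetry. In the setting of Theorem 3.1, let the states and gradients be exact. There are derivative errors of size at most $\epsilon^{1/2}$ for which Algorithm 1 without the constraint $\hat L^\intercal=-\hat L$ has $\operatorname{Err}_n\ge c>0$ for all large $n$.*

On the same data as in (c), the constrained method converges at the optimal rate.

## 4. Analysis

Write $a\preceq b$ if $a\le\nu^Cb$ for large $n$, with $C$ independent of $n$. Note that $\nu^C\epsilon\to0$ for every $C$.

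Let $\mu=2^{1/\gamma}\nu$, so that $e^{-\mu^\gamma}=\epsilon^2$, and let $W$ be the Fourier multiplier $e^{-|k|^\gamma}$. Let $X_0$ and $G_0$ be the error-free snapshot operators followed by $\Pi_\mu$. Set $X_1=X-X_0$ and $G_1=G-G_0$.

**Assumption 4.1.** *The training solutions satisfy $w(k)|z_j(t)|\le C$, and*
$$
|W\psi|\preceq|X_0^\intercal\psi|,\qquad|W\psi|\preceq|G_0^\intercal\psi|\qquad\text{for all }\psi\in E_\mu.\tag{5}
$$

Condition (5) says that, up to polynomial factors, the data excite each combination of modes as strongly as their decay allows.

By (2), the Fourier coefficients of $x$, $\nabla H(x)$ and $\dot x$ along the runs are $O(\langle k\rangle^3/w(k))$. Therefore $W^{-1}x$ and $W^{-1}\nabla H(x)$ are bounded in $L^2$, and
$$
\begin{gathered}
|W^{-1}X_0|_{HS}+|W^{-1}G_0|_{HS}\le C,\qquad |A^{1/2}X_1|_{HS}+|G_1|_{HS}\le C\epsilon^2,\\
|Y-LG_0|_{HS}\le\delta+C\epsilon^2.
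\end{gathered}\tag{6}
$$

### 4.1. Consistency of the learned operator

**Theorem 4.2.** *Under Assumption 4.1 and for large $n$, the operator $\hat L$ is unique. For $m\le\nu$ and $v\in E_m$,*
$$
\|(I-P)v\|\preceq\epsilon\,e^{m^\gamma}|v|,\qquad\|(\hat L-L)v\|\preceq(\delta+\epsilon)\,e^{m^\gamma}|v|.
$$

*Proof.* Let $\sigma_i$ be the singular values of $X$. Since $\dim E_\nu\le n$, (6) gives
$$
\sigma_{n+1}\le|(I-\Pi_\nu)X|\preceq\epsilon.
$$
Since $\dim E_{\nu+1}>n$, applying (5) and (6) on $E_{\nu+1}$ gives $\epsilon\preceq\sigma_n$.

Each $\psi\in V$ equals $Xc$ for some $c$ with $|c|\le|\psi|/\sigma_n$. Then $(I-\Pi_\mu)\psi=(I-\Pi_\mu)X_1c$, so
$$
\|(I-\Pi_\mu)\psi\|\preceq\epsilon|\psi|,\qquad\|\psi\|\le C\nu|\psi|\qquad(\psi\in V).\tag{7}
$$
In particular, $LP$ and its negative adjoint $PL$ have norm $O(\nu)$ on $L^2$.

By duality, (5) shows that every $v\in E_\mu$ can be written as
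$$
v=X_0c=G_0c',\qquad|c|+|c'|\preceq|W^{-1}v|.\tag{8}
$$
Since $(I-P)v=(I-P)Xc-(I-P)X_1c$, it follows that
$$
|(I-P)v|\preceq\epsilon|W^{-1}v|\qquad(v\in E_\mu).\tag{9}
$$
Now write $(I-P)v=\Pi_\mu(I-P)v-(I-\Pi_\mu)Pv$. The first claim follows from (7) and (9).

For $\psi\in V$, (5) and (6) give
$$
\epsilon|\psi|\preceq|X^\intercal\psi|\preceq|W\Pi_\mu\psi|+\epsilon^2|\psi|\preceq|G^\intercal\psi|+\epsilon^2|\psi|.
$$
Absorbing the last term yields
$$
\epsilon|\psi|\preceq|G^\intercal\psi|\qquad(\psi\in V).\tag{10}
$$
Thus $PG$ has rank $n$, and the minimizer $\hat L$ is unique.

The intrusive operator $PLP$ is skew. Its residual is
$$
Z=PY-PLPG=P(Y-LG_0)+PL(I-P)G_0-PLPG_1 .
$$
By (6) and (9), $|Z|_{HS}\preceq\delta+\epsilon$.

Put $D=\hat L-PLP$. By the definition of $\hat L$, the operator $DG$ is the orthogonal projection of $Z$ onto the linear space $\{SG:S=PSP=-S^\intercal\}$. Hence $|DG|_{HS}\preceq\delta+\epsilon$, and (10) gives $|D|\preceq(\delta+\epsilon)/\epsilon$. For $v\in E_m$, (8) then gives
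$$
|Dv|\le|DGc'|+|D|\,|G_1c'|\preceq(\delta+\epsilon)e^{m^\gamma}|v|.
$$
Finally,
$$
(\hat L-L)v=Dv-PL(I-P)v-(I-P)Lv.
$$
The first two terms lie in $V$, so (7) turns their $L^2$ bounds into energy bounds. The third is covered by the first claim, because $Lv\in E_m$. ∎

### 4.2. Consistency implies convergence

The last POD modes may be learned poorly, and the bound just obtained for $|D|$ can be very large. A Gronwall argument based on the Lipschitz constant of the ROM is therefore unavailable. Instead, skew symmetry is used to move $\hat L$ onto a band-limited reference gradient, where it is accurate.

**Theorem 4.3.** *Given $s,R,\tau$, there are $C,m_0,\beta_0>0$ with the following property. Let $V\subset\mathcal X_0$ be any finite-dimensional space, and let $\hat L=P\hat LP$ be any skew operator satisfying*
$$
\|(\hat L-L)v\|\le\beta|v|\qquad(v\in E_m)
$$
*for some $m\ge m_0$. Suppose $\|x(0)\|_s\le R$ and $\beta+\|\tilde x(0)-x(0)\|\le\beta_0$. Then the solution of $\dot{\tilde x}=\hat L\nabla H(\tilde x)$ exists on $[0,\tau]$, and*
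$$
\sup_{0\le t\le\tau}\|\tilde x(t)-x(t)\|\le C\big(m^{-s}+\beta+\|\tilde x(0)-x(0)\|\big).
$$

*Proof.* **Step 1: a reference curve.** Let $b=s+1$. Let $u$ solve (1) with $u(0)=\Pi_{m/(2b)}x(0)$, and let $q$ and $z$ denote its first component and its amplitudes. This solution is bounded in $\mathcal X_s$ uniformly in $m$.

Take $\varphi(r)=\rho r$ with $\rho=(b\log m)/m$. Then $[z(0)]_\varphi\le Cm^{1/2}$ and $\rho m^{1/2}\to0$, so Lemma 2.1 applies for large $m$. With (2), it gives
$$
|q|_\varphi+|\dot q|_\varphi+|F'(q)|_\varphi+|F''(q)\dot q|_\varphi\le Cm^{1/2}.
$$
For each of these four functions, the Fourier coefficients with $|k|>m$ therefore have $\ell^1$ norm at most $Cm^{1/2-b}\le Cm^{-s}$. The unweighted $\ell^1$ norms of $\hat q$ and $\hat{\dot q}$ are bounded uniformly in $m$.

Define
$$
y=\Pi_mu,\qquad g=\Pi_m\nabla H(u),\qquad\eta=\nabla H(y)-g.
$$
The only nonzero component of $\eta$ is $F'(\Pi_mq)-\Pi_mF'(q)$, with its mean removed in case (K). Consequently,
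$$
\dot y=Lg,\qquad|g|\le C,\qquad|\eta|+|\dot\eta|+\|y(0)-x(0)\|\le Cm^{-s}.
$$
Also $\|y\|\le C$, and the first components of $y$ and $\dot y$ are bounded in $L^\infty$.

**Step 2: relative energy.** Let $h=\tilde x-y$, with first component $h_q$. Put $a=m^{-s}+\beta$ and $r=(\hat L-L)g$. Then $\|r\|\le C\beta$, and $\langle r,g\rangle=0$ by skew symmetry. Define
$$
\mathcal E=H(\tilde x)-H(y)-\langle g,h\rangle.
$$
The quantity $H(\tilde x)$ is constant. Moreover,
$$
\langle g,\dot y\rangle=0,\qquad\langle g,\dot{\tilde x}\rangle=-\langle\dot y+r,\nabla H(\tilde x)\rangle,\qquad\dot g=H''(y)\dot y-\dot\eta.
$$
It follows that
$$
\dot{\mathcal E}=\langle\dot y,\nabla H(\tilde x)-\nabla H(y)-H''(y)h\rangle+\langle\dot\eta,h\rangle+\langle r,\nabla H(\tilde x)-g\rangle.
$$
Suppose $\|h\|\le1$. The operator $A$ cancels in the first term, which is therefore $O(\|h\|^2)$ by Sobolev embedding. The norm of $\nabla H(\tilde x)-g$ in the dual of $\mathcal X_0$ is $O(\|h\|+a)$. Hence
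$$
|\dot{\mathcal E}|\le C(\|h\|^2+a^2).
$$

**Step 3: coercivity.** Taylor expansion gives
$$
\mathcal E=\tfrac12\|h\|^2+O\big(|h_q|^2+\|h\|^3+a\|h\|\big).
$$
For any $\kappa\ge1$ we have $|h_q|^2\le|\Pi_\kappa h|^2+\kappa^{-2}\|h\|^2$. Fix $\kappa$ large and then $C_1$ large, both independent of $m$. For $\|h\|\le c$ with $c$ small, the functional
$$
\mathcal F=\mathcal E+C_1\big(|\Pi_\kappa h|^2+a^2\big)
$$
is then comparable to $\|h\|^2+a^2$.

Take $m_0\ge\kappa$. For $v\in E_\kappa$,
$$
\frac d{dt}\langle v,h\rangle=-\langle Lv,\nabla H(\tilde x)-g\rangle-\langle(\hat L-L)v,\nabla H(\tilde x)\rangle=O(\|h\|+a)\,|v|.
$$
Thus $\dot{\mathcal F}\le C\mathcal F$ while $\|h\|\le c$. If $\beta_0$ is small and $m_0$ is large, Gronwall's inequality and continuation give
$$
\|\tilde x-y\|\le C(a+\|h(0)\|)\quad\text{on }[0,\tau].
$$
Steps 2 and 3 also apply with $(x,L)$ in place of $(\tilde x,\hat L)$, and give $\|x-y\|\le Cm^{-s}$. The triangle inequality finishes the proof. ∎

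**Corollary 4.4.** *Under Assumption 4.1, estimate (4) holds for large $n$ whenever $\delta\le\nu^{-C_0}$ with $C_0$ large enough.*

*Proof.* Let $\delta_*=\max(\delta,\epsilon)$, and define $m\le\nu$ by $e^{m^\gamma}=\delta_*^{-1/4}$. Then $m\to\infty$ as $n\to\infty$. For large $C_0$ and $n$, the powers of $\nu$ in Theorem 4.2 are at most $\delta_*^{-1/4}$. So the hypothesis of Theorem 4.3 holds with $\beta=2\delta_*^{1/2}\le Cm^{-s}$. In addition,
$$
\|\tilde x(0)-x(0)\|\le\|P\Pi_mx(0)-x(0)\|\le Cm^{-s}.
$$
Hence $\operatorname{Err}_n\le Cm^{-s}\le C'|\log\delta_*|^{-s/\gamma}$, which implies (4). ∎

**Remark 4.5.** The proof of Theorem 4.3 is unchanged if $\tilde x$ evolves in $x(0)+V$ with $\tilde x(0)=x(0)$. Estimate (4) therefore also holds for the centered reconstruction of [10], with the same $V$ and $\hat L$.

## 5. Examples: proof of Theorem 3.1

It remains to verify Assumption 4.1. Its first part follows from Lemma 2.1. For (5), the key fact is that each mode of a nonlinear solution stays close to its own linear oscillation, relative to the size of that mode.

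Let $\zeta_j$ be the amplitudes of $A^{-1}\nabla H(x)$. In this section, $(f_j)$ denotes either of the two families
$$
f_j=w(k)z_j/\lambda\qquad\text{or}\qquad f_j=w(k)\zeta_j/\lambda.
$$
Each argument is applied to both, and the two exceptional sets of amplitudes are joined.

**Lemma 5.1.** *For the run (3) with $\lambda\ne0$, one has $f_j(t)=\xi_je^{i\omega_jt}+r_j(t)$, where*
$$
|r_j(t)|+\langle k\rangle^{-\alpha}|\dot r_j(t)|\le C\langle k\rangle^{-1},\qquad0\le t\le T.
$$
*The constant depends on $\xi$ only through $\sup|\xi_j|$. For fixed $\xi$, the functions $r_j$ extend holomorphically in $\lambda$ to a connected complex neighborhood $\Omega$ of $\mathbb R$. They vanish at $\lambda=0$, and they satisfy $|r_j|\le C\langle k\rangle^{-1}$ locally uniformly in $\Omega$.*

*Proof.* See Appendix B. ∎

For a complex vector $c=(c_j)_{|k|\le\mu}$, let $f=\sum_jc_jf_j$. It suffices to prove
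$$
\frac1{KM}\sum_{\rm runs}\ \sum_{l=0}^{M-1}|f(t_l)|^2\ge c_0|c|^2,\tag{11}
$$
with $c_0>0$ independent of $n$. Indeed, for $\psi\in E_\mu$, the pairing $\langle\psi,x(t)\rangle$ has the form $f(t)$ with $|W\psi|\le C\mu^{s_0+1}|c|$. The same is true of $\langle\psi,\nabla H(x(t))\rangle=\langle A\psi,A^{-1}\nabla H(x(t))\rangle$. Thus (11) implies (5).

An upper bound is needed first. Each unit interval contains $O(\mu^{d-1})$ of the frequencies $\omega_j$ with $|k|\le\mu$. Majorize the indicator of $[0,T]$ by an integrable function with compactly supported Fourier transform. This gives
$$
\int_0^T\Big|\sum_jc_je^{i\omega_jt}\Big|^2dt\le C\mu^{d-1}|c|^2.
$$
Also $\sum_{|k|\le\mu}\langle k\rangle^{-2}\le C\mu^{d-1}$. By Lemma 5.1 and the Cauchy–Schwarz inequality,
$$
\int_0^T\big(|f|^2+\mu^{-2\alpha}|\dot f|^2\big)\,dt\le C\mu^{d-1}|c|^2.\tag{12}
$$
The sampling error therefore satisfies
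$$
\Big|\frac TM\sum_l|f(t_l)|^2-\int_0^T|f|^2dt\Big|\le\frac{2T}M\int_0^T|f||\dot f|\,dt\le\frac{C\mu^{\alpha+d-1}}M|c|^2.\tag{13}
$$

### 5.1. Korteweg–de Vries equation and nonlinear string

The Ingham–Haraux theorem [12, 14] states the following. Let $(\omega_j)_{j\in\mathbb Z}$ be strictly increasing, with $\liminf_{|j|\to\infty}(\omega_{j+1}-\omega_j)>2\pi/T$. Then
$$
\int_0^T\Big|\sum_jc_je^{i\omega_jt}\Big|^2dt\asymp\sum_j|c_j|^2.
$$
For (K) the gaps tend to infinity, so every $T>0$ is allowed. For (S) the frequencies are distinct and the gaps tend to one, so every $T>2\pi$ is allowed.

In both cases, the operator $S_0c=\sum_jc_j\xi_je^{i\omega_jt}$ from $\ell^2$ to $L^2(0,T)$ has a bounded left inverse $S_0^\dagger$. Define $S_1(\lambda)c=\sum_jc_jr_j$. Since $\sum_j\langle k\rangle^{-2}<\infty$ in one dimension, Lemma 5.1 shows that $S_1$ is a holomorphic family of Hilbert–Schmidt operators on $\Omega$, with $S_1(0)=0$.

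The analytic Fredholm theorem [19, Theorem VI.14] says that a holomorphic family of the form identity plus compact, on a connected domain, is either nowhere invertible or invertible outside a locally finite set. The family
$$
S_0^\dagger(S_0+S_1(\lambda))=I+S_0^\dagger S_1(\lambda)
$$
is invertible at zero. So, for real $\lambda\neq0$ outside a locally finite set, $S_0+S_1(\lambda)$ is bounded below. That is,
$$
\int_0^T|f|^2dt\ge c_1|c|^2,
$$
with $c_1>0$ independent of $\mu$. Since $d=1$, (13) now gives (11) for $M\ge C_0\nu^\alpha$.

### 5.2. Wave equations on the torus

For one random run, define the Hermitian matrix $\Gamma$ by $c^*\Gamma c=M^{-1}\sum_l|f(t_l)|^2$. By (12) and (13),
$$
0\le\Gamma\le C\mu^{d-1}I.
$$

A spatial translation by $\theta_0$ preserves the law of the run and multiplies $f_{k,\pm}$ by $e^{ik\cdot\theta_0}$. The matrix $\mathbb E[\overline{f_j(t)}f_{j'}(t)]$ is therefore block diagonal, with one $2\times2$ block $\Sigma_k(t)$ for each $k$. The random variables $\xi_j$ are orthonormal, so Lemma 5.1 gives
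$$
\Sigma_k(t)=I+O(\langle k\rangle^{-1}).
$$

At $t=0$, the remainder $r_j$ is either zero or $\pm i\,w(k)\widehat{F'(q(0))}_k/(\lambda\langle k\rangle)$. This is a polynomial in $\lambda$ that vanishes at zero. By (2), it is $O(\langle k\rangle^{-2})$ uniformly for bounded $\lambda$. Hence $\det\Sigma_k(0)$ is a polynomial in $\lambda$ with value one at zero, and only finitely many of these polynomials have a root in any bounded interval. Their real roots form a locally finite set.

Fix $\lambda\neq0$ outside this set. All but finitely many blocks satisfy $\Sigma_k(t)\ge I/2$ on $[0,T]$. The others are continuous in $t$ and positive definite at $t=0$. So all blocks are uniformly positive definite on some interval $[0,t_*]\subset[0,T]$. This interval contains at least a fraction $t_*/T$ of the sampling times, and therefore $\mathbb E\Gamma\ge c_1I$.

The matrix Chernoff inequality [22] concerns independent positive semidefinite $N\times N$ matrices of norm at most $B$ whose expected sum is at least $aI$. It states that their sum is at least $aI/2$ with probability at least $1-Ne^{-a/(8B)}$. Here it shows that (11) fails with probability at most
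$$
C\mu^d\exp\big(-c_2K/\mu^{d-1}\big).
$$
This is at most $\frac12n^{-2}$ when $K\ge C_0\nu^{d-1}\log\nu$ and $C_0$ is large.

Assumption 4.1 is now verified in all three settings, and Theorem 3.1 follows from Corollary 4.4. ∎

## 6. Sharpness: proof of Theorem 3.2

### 6.1. Number of runs

The first step shows that one run explores only $O(\nu)$ directions at precision $\epsilon^2$. It uses polynomial approximation in time, as [13] does for linear equations.

Let $N=\lceil3^{1/\gamma}\nu\rceil$, and let $x^N$ be the Fourier–Galerkin solution in $E_N$ starting from $\Pi_Nx(0)$. By Lemma 2.1, the amplitudes of $x$ with $|k|>N$ have $\ell^1$ norm $O(e^{-N^\gamma})$. The nonlinearity is locally Lipschitz in $\ell^1$, so Duhamel's formula and Gronwall's inequality give
$$
\sum_j|z_j-z_j^N|\le Ce^{-N^\gamma}.
$$
Hence $|p-p^N|+|\dot p-\dot p^N|\le CNe^{-N^\gamma}$ on $[0,T]$. Applied to $x^N$, Lemma 2.1 also gives $\sum_je^{|k|^\gamma}|z_j^N|\le C$.

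Set $\varrho=N^{\gamma-1}$. Along a complex ray $t=t_0+re^{i\vartheta}$, with $t_0\in[0,T]$ and $0\le r\le\varrho$, consider
$$
Q(r)=\sum_je^{(1-r/\varrho)|k|^\gamma}|z^N_j(t)|.
$$
For $|k|\le N$ we have $\langle k\rangle\le1+|k|^\gamma/\varrho$. The decay of the weight thus absorbs the linear term of the equation, and (2) gives $Q'\le C(1+Q)^C$. Since $\varrho\to0$, $Q$ stays bounded for large $N$. Hence $p^N$ and $\dot p^N$ are holomorphic, and $O(N)$ in $L^2$, on the $\varrho$-neighborhood of $[0,T]$.

Their Chebyshev truncations of degree $\ell$ therefore have error $O(N\varrho^{-1}e^{-c\ell\varrho})$. Take $\ell=\lceil N/c\rceil$. Then $p(t)$ and $\dot p(t)$ stay within $CN^2e^{-N^\gamma}\le\epsilon^2/2$ of the span of $O(\nu)$ Chebyshev coefficients.

The $K$ runs together contribute $O(K\nu)$ coefficients. Choose a real trigonometric polynomial $\psi$ orthogonal to all of them, with $|\psi|=1$ and degree $m\le C(K\nu)^{1/d}$. Define
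$$
\mathcal O(q,p)=(q,\ p-2\langle\psi,p\rangle\psi),\qquad L'=\mathcal OL\mathcal O.
$$
The map $\mathcal O$ is an orthogonal involution with $H\circ\mathcal O=H$. It therefore carries solutions for $L$ to solutions for $L'$. Along each run, it changes the state, the gradient and the derivative by at most
$$
2\max\big(|\langle\psi,p\rangle|,|\langle\psi,\dot p\rangle|\big)\le\epsilon^2.
$$
This is the first property.

For the second, let $x^\pm$ be the solutions for $L$ starting from $\pm(0,a\psi)$, where $a=c\langle m\rangle^{-s}$ and $c$ is small. The solution for $L'$ starting from $(0,a\psi)$ is $\mathcal Ox^-$. Its energy distance from $x^+$ is at least $|\Lambda(q^+-q^-)|$. On $[0,1]$, Duhamel's formula gives
$$
\Lambda q^\pm=\pm a\sin(t\Lambda)\psi+O(a^2).
$$
Since $\int_0^1\sin^2(\omega t)\,dt\ge\frac14$ for $\omega\ge1$, the distance is at least $a/2$ at some time. ∎

### 6.2. Training time

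Fix $\gamma'\in(\gamma,1)$. Choose a nonzero even Gevrey bump function $\chi$, supported in $|\theta-\pi|<\pi-T/2$, with $|\hat\chi_k|\le Ce^{-|k|^{\gamma'}}$.

Evaluate the solution of the linear equation with data $(\chi,0)$ at position $\theta=0$ and time $t-T/2$. The result is
$$
f(t)=\sum_{k\in\mathbb Z}\hat\chi_k\cos\big(\langle k\rangle(t-T/2)\big)=:\sum_jb_je^{i\omega_jt}.
$$
By finite speed of propagation, $f$ vanishes on $[0,T]$. It is a nonzero almost periodic function, so $f(t_*)\ne0$ for some $t_*>T$.

The real linear functional
$$
\ell(x)=\sum_j\frac{b_jw(k)}{\lambda\xi_j}\,z_j
$$
has rapidly decreasing coefficients, so it is bounded. Along the run, $\ell(x(t))=f(t)$. Thus $\ell$ vanishes on every snapshot, and hence on $V$, but not at $x(t_*)$. ∎

### 6.3. Skew symmetry

Work on the event where Assumption 4.1 holds. With exact derivatives, the unconstrained minimizer is $L_0=PLP+Z(PG)^\dagger$. The proof of Theorem 4.2 gives $|L_0|\preceq1$.

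Since $\dim E_{\nu-1}<n$, there is $\psi\in V$ with $|\psi|=1$ that is orthogonal to $E_{\nu-1}$. Every snapshot then satisfies $|\langle\psi,\nabla H(x)\rangle|\le C\epsilon$. Add $\epsilon^{-1/4}\langle\psi,\nabla H(x)\rangle\psi$ to each derivative snapshot. This error is smaller than $\epsilon^{1/2}$, and it changes the minimizer to
$$
L_0+\epsilon^{-1/4}\psi\psi^\intercal.
$$

Because the states are exact, the argument for (7) also gives $\|\psi\|_s\preceq1$. Take $x(0)=\tilde x(0)=\epsilon^{1/8}\psi$. This datum tends to zero in $\mathcal X_s$, so the true solution tends to zero uniformly on $[0,\tau]$.

Choose $c>0$, independent of $n$, such that $\langle\psi,H''(x)\psi\rangle\ge\frac12\|\psi\|^2\ge\frac12$ whenever $\|x\|\le c$. Let $a(t)=\langle\psi,\nabla H(\tilde x(t))\rangle$. While $\|\tilde x\|\le c$ and $a>0$, (7) gives
$$
a(0)\ge\tfrac12\epsilon^{1/8},\qquad\dot a\ge\tfrac12\epsilon^{-1/4}a-\nu^C,\qquad a\le C\nu.
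$$
For large $n$, the first two inequalities imply $\dot a\ge\frac14\epsilon^{-1/4}a$. The third then fails within time $O(\nu^\gamma\epsilon^{1/4})$, which tends to zero. So $\|\tilde x\|$ reaches $c$ before that time, and $\operatorname{Err}_n\ge c/2$. ∎

## 7. Conclusions and Future Work

For the equations and data considered, unregularized NC-H-OpInf predicts unseen solutions at the best order available to any linear trial space. The amount of training it needs is governed by the density of the linear frequencies. Widely spaced frequencies can be separated within one short run, whereas crowded frequencies require many runs. Skew symmetry then keeps the poorly learned part of the operator from spoiling the prediction.

The results have several limitations. The equations have constant coefficients, the reduced model is integrated exactly in time, and the optimal rate is proved only for superpolynomially accurate data. The constants are not explicit, and they may be large for short windows or for amplitudes near the exceptional set. Analytic training states such as solitons are not covered, nor is the endpoint $T=2\pi$ for the string. Heterogeneous media and state-dependent Poisson operators are natural next cases.

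## References

[1] A. Babin, A. Ilyin, E. Titi, *On the regularization mechanism for the periodic Korteweg–de Vries equation*, Comm. Pure Appl. Math. 64 (2011).

[2] J. Bona, R. Smith, *The initial-value problem for the Korteweg–de Vries equation*, Philos. Trans. Roy. Soc. London A 278 (1975).

[3] N. Boullé, D. Halikias, S. Otto, A. Townsend, *A zero-one law for one-shot system identification*, arXiv:2607.15832.

[4] J. Bourgain, *Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations II*, Geom. Funct. Anal. 3 (1993).

[5] C. Dafermos, *The second law of thermodynamics and stability*, Arch. Ration. Mech. Anal. 70 (1979).

[6] M. B. Erdoğan, N. Tzirakis, *Global smoothing for the periodic KdV evolution*, Int. Math. Res. Not. (2013).

[7] C. Foias, R. Temam, *Gevrey class regularity for the solutions of the Navier–Stokes equations*, J. Funct. Anal. 87 (1989).

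[8] Y. Geng, J. Singh, L. Ju, B. Kramer, Z. Wang, *Gradient preserving operator inference: data-driven reduced-order models for equations with gradient structure*, Comput. Methods Appl. Mech. Engrg. 427 (2024).

[9] J. Giesselmann, C. Lattanzio, A. Tzavaras, *Relative energy for the Korteweg theory and related Hamiltonian flows in gas dynamics*, Arch. Ration. Mech. Anal. 223 (2017).

[10] A. Gruber, I. Tezaur, *Canonical and noncanonical Hamiltonian operator inference*, Comput. Methods Appl. Mech. Engrg. 416 (2023).

[11] A. Gruber, I. Tezaur, *Variationally consistent Hamiltonian model reduction*, arXiv:2404.15315.

[12] A. Haraux, *Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire*, J. Math. Pures Appl. 68 (1989).

[13] Y. He, H. Zhao, Y. Zhong, *How much can one learn a partial differential equation from its solution?*, arXiv:2204.04602.

[14] A. E. Ingham, *Some trigonometrical inequalities with applications to the theory of series*, Math. Z. 41 (1936).

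[15] T. Kappeler, J. Pöschel, *On the periodic KdV equation in weighted Sobolev spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire 26 (2009).

[16] B. Peherstorfer, *Sampling low-dimensional Markovian dynamics for pre-asymptotically recovering reduced models from data with operator inference*, SIAM J. Sci. Comput. 42 (2020).

[17] B. Peherstorfer, K. Willcox, *Data-driven operator inference for nonintrusive projection-based model reduction*, Comput. Methods Appl. Mech. Engrg. 306 (2016).

[18] A. Pinkus, *n-Widths in Approximation Theory*, Springer, 1985.

[19] M. Reed, B. Simon, *Methods of Modern Mathematical Physics I*, Academic Press, 1980.

[20] H. Sharma, Z. Wang, B. Kramer, *Hamiltonian operator inference: physics-preserving learning of reduced-order models for canonical Hamiltonian systems*, Physica D 431 (2022).

[21] T. Tao, *Nonlinear Dispersive Equations*, American Mathematical Society, 2006.

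[22] J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

[23] C. Wang, A. Townsend, *Operator learning for hyperbolic partial differential equations*, arXiv:2312.17489.

## Appendix

### Appendix A: Proof of Lemma 2.1

Replace $\varphi$ by $\min(\varphi,N)$, which is again nondecreasing and subadditive, and let $N\to\infty$ at the end. Then $[z(t)]_\varphi$ is finite and continuous in $t$. Splitting the sum at $|k|=1/\rho$ gives
$$
|z|_\varphi\le eR+C\rho[z]_\varphi.
$$
So $|z|_\varphi\le C(R)$ as long as $\rho[z]_\varphi\le1$. It is enough to show that, on such a time interval,
$$
[z(t)]_\varphi\le C(1+[z(0)]_\varphi)+C\int_0^t[z]_\varphi,\tag{14}
$$
with $C=C(R)$. Gronwall's inequality and continuity then give the first assertion.

For (W), (S) and the Galerkin truncations, (2) gives $[\Lambda F'(q)]_\varphi\le C[z]_\varphi$. Duhamel's formula yields (14).

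For (K), use the normal form of [1]. With all indices nonzero, set
$$
B_k=\sum_{k_1+k_2=k}\frac{z_{k_1}z_{k_2}}{k_1k_2},\qquad
N_k=6i\sum_{\substack{k_1+k_2+k_3=k\\k_2+k_3\ne0}}\frac{z_{k_1}z_{k_2}z_{k_3}}{k_1}.
$$
When $k=k_1+k_2$, we have $k^3-k_1^3-k_2^3=3kk_1k_2$. Differentiating $B_k$ therefore gives
$$
(\partial_t-ik^3)(z_k-B_k)=N_k.\tag{15}
$$
By (2), $[\Lambda B]_\varphi+[(N_k)]_\varphi\le C[z]_\varphi$.

Integrate (15). For $|k|>\kappa$, the weighted size of $B_k(t)$ is at most $C\kappa^{-1}[z(t)]_\varphi$. This is absorbed into the left side by fixing $\kappa=\kappa(R)$ large. For $|k|\le\kappa$, the weighted size of $z_k$ is at most $\langle\kappa\rangle^{s_0}e^\kappa R$. This proves (14).

For the second assertion, take the concave function $\varphi(r)=\min(\rho r,r^\gamma)$. Then $[z(0)]_\varphi\le\sup_jw(k)|z_j(0)|$ for every $\rho$, so the smallness condition holds for a fixed small $\rho$. The conclusion follows from $r^\gamma-\varphi(r)\le\rho^{-\gamma/(1-\gamma)}$. ∎

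### Appendix B: Proof of Lemma 5.1

The real analytic map $\lambda\mapsto x\in C([0,T];\mathcal X_{s_0})$ extends holomorphically to a connected neighborhood $\Omega$ of $\mathbb R$. By the identity theorem, the extension solves the complexified equation with data (3). Lemma 2.1 gives $|z_j(t)|\le C/w(k)$, locally uniformly in $\Omega$. For real $\lambda$, this constant depends on $\xi$ only through $\sup|\xi_j|$.

It suffices to prove the stated bounds for $\lambda r_j$. Indeed, $\lambda r_j$ is holomorphic in $\lambda$, and it is $O(\lambda^2)$ at zero because the nonlinearity is at least quadratic. The maximum principle then handles the division by $\lambda$.

**Waves and string.** By (2), $\dot z_j-i\omega_jz_j=O(\langle k\rangle^{-1}/w(k))$. This gives both bounds for the state family. For the gradient family,
$$
\zeta_{k,\pm}-z_{k,\pm}=\pm i\langle k\rangle^{-1}\widehat{F'(q)}_k.
$$
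Its time derivative is $\pm i\langle k\rangle^{-1}\widehat{(F''(q)p)}_k$. Both expressions are $O(\langle k\rangle^{-1}/w(k))$.

**KdV.** Here $\zeta_k-z_k=-3k^{-2}\widehat{(q^2)}_k=O(k^{-2}/w(k))$. By (2) with $a=-3$, its time derivative is $O(|k|/w(k))$. So only the state family needs further work.

Let $v_k=e^{-ik^3t}z_k$. Then $|\dot v_k|\le C|k|/w(k)$. Both bounds will follow from
$$
|v_k(t)-v_k(0)|\le\frac C{|k|\,w(k)}.\tag{16}
$$
Integrate (15). The boundary terms involving $B_k$ satisfy (16) by (2). What remains is
$$
6i\sum_{\substack{k_1+k_2+k_3=k\\k_2+k_3\ne0}}\frac1{k_1}\int_0^te^{-i\Phi t'}v_{k_1}v_{k_2}v_{k_3}\,dt',\qquad\Phi=3(k_1+k_2)(k_2+k_3)(k_3+k_1).
$$
In this sum,
$$
|v_{k_1}v_{k_2}v_{k_3}|\le Ce^{-|k|^\gamma}\prod_{i=1}^3\langle k_i\rangle^{-s_0}.
$$
Call an index $k_i$ *large* if $|k_i|>|k|/4$. At least one index is large, and there are three cases.

*At least two indices are large.* These terms sum to $O(|k|^{1-s_0}/w(k))$.

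*Only $k_1$ is large.* The factor $1/k_1$ gives (16) directly.

*Only $k_2$ or only $k_3$ is large.* By symmetry, these terms equal twice the sum over $0<|k_1|,|k_2|\le|k|/4$ with $k_3=k-k_1-k_2$. The resonant terms, with $k_1+k_2=0$, cancel because
$$
\sum_{0<|k_1|\le|k|/4}\frac{v_{k_1}v_{-k_1}}{k_1}=0.
$$
For the others, $|\Phi|\ge3|k-k_1||k-k_2|\ge k^2$. One integration by parts in time gains a factor $k^{-2}$. Differentiating a factor $v_{k_i}$ costs at most $C|k|$. Summing over $k_1$ and $k_2$ gives (16). ∎
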